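# Full Branching Temporal Logic of Calls and Returns: Dedekind Numbers and the Cost of Pushdown Model Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pushdown systems (PDSs) describe the executions of recursive programs. The logic BCARET of Nguyen and Touili adds to CTL abstract operators, which jump from a call to its return. Their model-checking bound has the exponential factor $2^{5(|P||\varphi|+k)}$, where $P$ is the set of control locations and $k$ counts the states of the automata defining the valuation. We treat the larger logic BCARET\*, in which one path quantifier may govern several temporal operators. Our algorithm takes time linear in an explicit number $K$ built from Dedekind numbers. The remaining factor is polynomial in the input and singly exponential in the largest number $\ell$ of operators under one quantifier. For BCARET we get $K\le 2^{|P||\varphi|+k}$, and if only returns pop the stack, abstract operators do not contribute to $K$. We also prove a matching lower bound without any complexity assumption. For bounded $\ell$, and whenever $K$ exceeds a fixed polynomial in its parameters, a deterministic word RAM needs more than $K$ steps on some instance of polynomial size with these parameters.

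## 1 Introduction

The stack of a pushdown system can represent the call stack of a program, so model checking of PDSs has long been studied for both linear and branching time [6, 9, 10, 16]. The problem is EXPTIME-complete for CTL [18], even for a fixed formula, and 2EXPTIME-complete for CTL\* [7]. These logics cannot refer to the return that matches a call. The linear-time logic CARET [3] and the fixpoint calculus VP-$\mu$ [2] can.

Nguyen and Touili [15] introduced BCARET, a CTL-like logic with this ability. They interpret it on PDSs whose ordinary instructions may also push and pop, as in binary code. Their main theorem bounds the time for model checking a configuration $\langle p,\omega\rangle$ with regular valuations by

$$O\Big((|P||\varphi|+k)^2\,|\Gamma||\varphi|\,\big((|P||\Gamma||\Delta||\varphi|+d)\,2^{5(|P||\varphi|+k)}+2^{|P||\varphi|+k}|\omega|\big)\Big).\tag{1}$$

Here $k$ and $d$ count the states and transitions of automata for the propositions and the negated propositions. Gutsfeld, Müller-Olm and Nordhoff [11] gave an exponential-time algorithm for a related CTL-like logic, which also has caller modalities. Both logics attach a path quantifier to every temporal operator, so they do not let one combine several requirements on the same run. Moreover, completeness for EXPTIME does not say which exponential is the right one.

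We address both points. We define BCARET\*, which is to BCARET what CTL\* is to CTL. Suppose that $r$ control locations are targets of popping rules, and that $s$ of them are targets of popping rules other than returns. Suppose that the $i$-th nested path quantifier governs $g_i$ global and $a_i$ abstract operators, in positive normal form. Let $\mu(n)$ be the number of nonempty downward closed families of subsets of an $n$-element set. This is the $n$-th Dedekind number minus one, so $\mu(0),\dots,\mu(4)=1,2,5,19,167$. Put

$$K=2^k\prod_i \mu(g_i+a_i)^{s}\,\mu(g_i)^{r-s}.\tag{2}$$

Let $\ell$ be the largest number of operators governed by one quantifier. Our results are as follows.

- BCARET\* model checking with regular valuations takes time $K\cdot2^{O(\ell)}\cdot\mathrm{poly}$ (Theorem 2).
- For a BCARET formula with $n_g$ nested global and $n_a$ nested abstract operators, the exponent $5(|P||\varphi|+k)$ of (1) becomes $rn_g+sn_a+k$ (Corollary 1). No automaton has to be complemented, and $|\omega|$ loses its exponential coefficient.
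- For bounded $\ell$, the factor $K$ is necessary on deterministic word RAMs, for every choice of parameters that makes $K$ exceed a fixed polynomial (Theorem 3). For example, some fixed CTL\* formula can be checked in time $19^{|P|}\mathrm{poly}$, but not in deterministic time $(19-\varepsilon)^{|P|}\mathrm{poly}$.

The algorithm builds on known ideas. Esparza, Kučera and Schwoon [10] handle nested quantifiers with a deterministic automaton that reads the stack from the bottom. The role of procedure exits appears in [1], summaries and head graphs in [1, 9], and the tableau for abstract operators in [3]. Our contribution is to determine how much such an automaton must remember. One bit for each state of the usual tableau amounts to $2^g$ bits per location for $g$ operators. We use $\log_2\mu(g)$ bits, which is $\Theta(2^g/\sqrt g)$ by [14], and show that the resulting running time cannot be beaten.

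Unconditional lower bounds for pushdown problems on Turing machines were given by Swernofsky and Wehar [17] and by Balasubramanian and Majumdar [4]. Our Horn programs resemble the relation programs of [4]. To handle RAMs, we adapt the simulation of memory by cyclic circuits due to Heath, Kolesnikov and Ostrovsky [13] and Heath [12]. We prove the version we need.

Sections 2 and 3 define the model and the logic, and Section 4 gives examples. Section 5 presents the algorithm for standard valuations, and Section 6 extends it to regular valuations. Section 7 proves the lower bound, and Section 8 concludes.

## 2 Labelled Pushdown Systems

**Definition 1 ([15]).** A labelled PDS $\mathcal P=(P,\Gamma,\Delta,\sharp)$ has a finite set $P$ of control locations, a finite stack alphabet $\Gamma$, a bottom symbol $\sharp\notin\Gamma$, and a finite set $\Delta$ of rules of the forms

$$\langle p,\gamma\rangle\xrightarrow{call}\langle q,\gamma_1\gamma_2\rangle,\qquad \langle p,\gamma\rangle\xrightarrow{ret}\langle q,\epsilon\rangle,\qquad \langle p,\gamma\rangle\xrightarrow{int}\langle q,u\rangle\quad(u\in\Gamma^*).$$

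A *stack* is a word of $\Gamma^*\sharp$, with its top on the left. A rule $\langle p,\gamma\rangle\to\langle q,u\rangle$ leads from the configuration $\langle p,\gamma w\rangle$ to $\langle q,uw\rangle$. To avoid dead ends, every pair in $P\times(\Gamma\cup\{\sharp\})$ without a rule receives the *idle rule* $\langle p,\gamma\rangle\xrightarrow{int}\langle p,\gamma\rangle$. A *run* is an infinite sequence of configurations $c_i=\langle p_i,w_i\rangle$, together with the rule applied at each step. The size $\|\mathcal P\|$ is the sum of $1+|u|$ over all rules, idle rules included. Thus $\|\mathcal P\|\ge|P||\Gamma|$.

A location $q$ is an *exit* if some rule has right-hand side $\langle q,\epsilon\rangle$. It is an *internal exit* if some $int$ rule has this right-hand side. We write $r$ for the number of exits and $s$ for the number of internal exits.

### 2.1 Global and abstract successors

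The *global successor* of position $i$ of a run is $i+1$. Its *abstract successor* depends on the rule applied at $i$.

- For an $int$ rule, it is $i+1$.
- For a $ret$ rule, there is none.
- For a $call$ rule, let $i'>i$ be the first position with $|w_{i'}|=|w_i|$. This is where the return address $\gamma_2$ reaches the top. If $i'$ exists and is entered by a $ret$ rule, then $(i,i')$ is a *matched pair* and $i'$ is the abstract successor. Otherwise there is none.

This makes explicit the notion of return point used in the construction of [15]. For $b\in\{g,a\}$, the *$b$-path* from $i$ is the maximal sequence that starts at $i$ and follows global ($g$) or abstract ($a$) successors.

A position $j$ is *free* if no matched pair $(i,i')$ has $i<j<i'$. It is *low* if no later stack is shorter than $w_j$.

**Lemma 1.**

(i) The abstract path from a position that is not free is finite.

(ii) If a free position has an abstract successor, this successor is the next free position.

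(iii) Low positions are free, and every run has infinitely many of them.

*Proof.* A step shortens the stack by at most one symbol. So all stacks strictly inside a matched pair $(i,i')$ are longer than $w_i$.

(i) Let $i<j<i'$. An $int$ step at $j$ does not enter $i'$. A call at $j$ regains height $|w_j|$ before $i'$. Hence an abstract successor of $j$ is again strictly between $i$ and $i'$.

(ii) Let $j$ be free with abstract successor $j'$. No position strictly between them is free. Suppose that $i<j'<i'$ for a matched pair $(i,i')$. If $i<j$, then $j$ is not free. If $i=j$, then $i'=j'$. If $j<i$, the argument for (i), applied to $(j,j')$, gives $i'<j'$. Each case is a contradiction.

(iii) A position inside a matched pair is followed by a shorter stack, so it is not low. For every $n$, a position of least height among the positions $\ge n$ is low. ∎

### 2.2 Multi-automata

**Definition 2 ([6]).** A *multi-automaton* is a nondeterministic finite automaton over $\Gamma$ whose states include $P$. It recognizes $\langle p,u\sharp\rangle$ if it accepts $u$ from state $p$.

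## 3 The Full Branching Temporal Logic of Calls and Returns: BCARET\*

**Definition 3.** State formulas $\varphi$ and path formulas $\psi$ are given by the following grammar, where $e$ is an atomic proposition and $b\in\{g,a\}$:

$$\varphi::=true\mid e\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid E\psi,$$
$$\psi::=\varphi\mid end\mid\neg end\mid\psi\wedge\psi\mid\psi\vee\psi\mid X^b\psi\mid\psi\,U^b\psi\mid\psi\,R^b\psi.$$

A valuation assigns a set of configurations to each proposition. A configuration satisfies $E\psi$ if some run from it satisfies $\psi$ at position $0$. At a position $i$ with $b$-path $i=i_0,i_1,\dots$:

- a state formula holds if it holds at $c_i$;
- $end$ holds if $i$ has no abstract successor;
- $X^b\alpha$ holds if $i_1$ exists and satisfies $\alpha$;
- $\alpha U^b\beta$ holds if some $i_n$ satisfies $\beta$ and $i_0,\dots,i_{n-1}$ satisfy $\alpha$;
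- $\alpha R^b\beta$ holds if $\beta\,U^b(\alpha\wedge\beta)$ holds, or if the $b$-path is infinite and satisfies $\beta$ everywhere.

Path formulas are in positive normal form, but they can be negated. With $end^a=end$ and $end^g=false$,

$$\neg X^b\alpha\equiv end^b\vee X^b\neg\alpha,\qquad \neg(\alpha U^b\beta)\equiv(\neg\alpha\vee end^b)\,R^b\,\neg\beta,$$
$$\neg(\alpha R^b\beta)\equiv\neg\alpha\;U^b\big(\neg\beta\vee(\neg\alpha\wedge end^b)\big).$$

We put $A\psi=\neg E\neg\psi$, $F^b\psi=true\,U^b\psi$ and $G^b\psi=false\,R^b\psi$.

**Valuations.** A proposition is *standard* if its truth depends only on the control location and the top symbol. In a *standard valuation* all propositions are standard. In a *regular valuation* each other proposition is given by a multi-automaton for its set of configurations, or for the complement of that set. From now on, $k$ is the total number of states of these automata that have an incoming transition, and $d$ is their total number of transitions. With the automata used in [15], these numbers are at most those in (1).

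**Shape.** The size $|\varphi|$ is the number of distinct subformulas of $\varphi$. The *operators* of a subformula $E\psi$ are the subformulas of $\psi$ with main connective $X^b$, $U^b$ or $R^b$ that occur outside every further $E$. Let $\ell\ge1$ bound their number.

The subformula $E\psi$ is *nested* if it occurs in the scope of another $E$. Let $E\psi_1,\dots,E\psi_m$ be the nested ones, where $E\psi_i$ has $g_i$ global and $a_i$ abstract operators. The list $((g_1,a_1),\dots,(g_m,a_m))$ is the *shape* of $\varphi$. The number $K$ is then given by (2).

*Remark 1.* CTL\* is the fragment without abstract operators and $end$. BCARET is obtained by applying $E$ or $A$ to a single temporal operator with state formulas as arguments. As in [15], a missing abstract successor satisfies no formula. In [15], abstract paths are chains of configurations. Concatenating the parts of runs that witness their links shows that these are exactly the abstract paths of runs. By the equivalences above, each temporal subformula of a BCARET formula becomes one quantified formula with one operator, and the size grows by a constant factor.

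## 4 Application

Assume in this section that the propositions below are standard. The spyware specification of [15] is a disjunction, over search handles $h$, of formulas

$$EF^g\big(call(\mathit{FindFirstFileA})\wedge EX^a(eax=h)\wedge AF^a\chi_h\big),$$

where $\chi_h$ is propositional. The disjuncts can be checked separately. Each has shape $((0,1),(0,1))$, so $K=4^s$. The number of locations entered only by returns does not affect $K$.

BCARET\* can also make a requirement conditional on the behaviour of the same run. The formula

$$EF^g\Big(call(\mathit{FindFirstFileA})\wedge A\big(G^aF^a\,call(\mathit{FindNextFileA})\rightarrow F^g\,call(\mathit{send})\big)\Big)$$

says that, after some search is started, every run on which the same procedure keeps scanning eventually sends data. Its nested formula is $E(G^aF^a\,call(\mathit{FindNextFileA})\wedge G^g\neg call(\mathit{send}))$. The shape is $((1,2))$, so $K=19^s2^{r-s}$.

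## 5 BCARET\* Model Checking for Pushdown Systems

We evaluate the quantifiers from the inside out, without using the reduction of [15]. In Sections 5.1 and 5.2, fix a formula $E\psi$. Let $O=O^g\cup O^a$ be its set of operators, split into global and abstract ones.

### 5.1 Obligations and labellings

Each operator $o$ may pass an *obligation* $\hat o$ to a successor position. If $o=X^b\alpha$, then $\hat o=\alpha$. Otherwise $\hat o=o$. We add a symbol $\star$ with $\hat\star=\psi$, and put $O^+=O\cup\{\star\}$.

A run *meets* $S\subseteq O^+$ if it satisfies $\hat o$ at position $0$ for all $o\in S$. Define

$$\mathcal F(c)=\{S\subseteq O^+: \text{some run from }c\text{ meets }S\}.$$

This family is nonempty and downward closed, and $c\models E\psi$ iff $\{\star\}\in\mathcal F(c)$.

Let $c$ be a configuration, $\eta$ a bit and $T\subseteq O$. We define a truth value $[\chi]=[\chi](c,\eta,T)$ for the subformulas $\chi$ of $\psi$. A state formula gets its truth value at $c$. The formulas $end$ and $\neg end$ get $\eta$ and $1-\eta$. Conjunction and disjunction are evaluated as usual. For an operator $o$,

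$$[o]=\begin{cases} (o\in T) & \text{if } o=X^b\alpha,\\ [\beta]\vee([\alpha]\wedge (o\in T)) & \text{if } o=\alpha U^b\beta,\\ [\beta]\wedge([\alpha]\vee (o\in T)) & \text{if } o=\alpha R^b\beta.\end{cases}$$

A *labelling* of a run is a sequence of sets $T_i\subseteq O$. Write $[\chi]_i$ for $[\chi](c_i,\eta_i,T_i)$, where $\eta_i$ is the truth value of $end$ at $i$. Position $i$ *marks* an until operator $o$ if $o\notin T_i$ and, in case $o$ is abstract, $i$ is free. The labelling

- is *consistent* if, whenever $o\in T_i\cap O^b$, position $i$ has a $b$-successor $j$ and $[\hat o]_j=1$;
- is *fair* if every until operator is marked infinitely often;
- *accepts* $S$ if $[\hat o]_0=1$ for all $o\in S$.

**Lemma 2.** A run meets $S$ iff it has a consistent and fair labelling that accepts $S$.

*Proof.* Suppose the run meets $S$. Put $o\in O^b$ into $T_i$ if the $b$-successor of $i$ exists and satisfies $\hat o$, except when $o=\alpha U^b\beta$ and $\beta$ holds at $i$. By induction on $\chi$, the value $[\chi]_i$ is the truth value of $\chi$ at $i$. So the labelling is consistent and accepts $S$.

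Suppose that $o=\alpha U^b\beta$ is marked only finitely often. Then $o\in T_i$ for all large $i$ if $b=g$, and for all large free $i$ if $b=a$. By Lemma 1(ii) and (iii), these positions form an infinite $b$-path. On this path $\beta$ never holds, although $o$ holds at its second position. This is impossible, so the labelling is fair.

Conversely, take a consistent and fair labelling. We show by induction on $\chi$ that $[\chi]_i=1$ implies that $\chi$ holds at $i$. The Boolean cases are immediate, and the case of $X^b$ follows from consistency. For an until or release operator $o$, follow the $b$-path from $i$, and stop at the first position whose label omits $o$. By consistency this walk is well defined, and $[o]=1$ at every position it visits.

If $o=\alpha R^b\beta$, then $[\beta]=1$ along the walk, and $[\alpha]=1$ at its last position if it has one. So $o$ holds at $i$.

If $o=\alpha U^b\beta$, the walk is finite. Indeed, an infinite walk would visit every later position if $b=g$, and every later free position if $b=a$, by Lemma 1(i) and (ii). This would contradict fairness. Now $[\beta]=1$ at the last position, and $[\alpha]\vee[\beta]=1$ at the others. So $o$ holds at $i$. ∎

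### 5.2 From runs to finite summaries

A *signature* is a map $\sigma$ from stacks onto a finite set $D$ such that $\sigma(\gamma w)$ depends only on $\gamma$ and $\sigma(w)$. It is given by $\sigma(\sharp)$ and a transition table. The *head* of $\langle p,\gamma w\rangle$ is $(p,\gamma,\sigma(w))$, with a dummy third component if $\gamma=\sharp$. The signature *determines* a state formula if the truth of that formula depends only on the head.

Assume that $\sigma$ determines the maximal state subformulas of $\psi$, and that their truth tables are known. Then $[\chi](h,\eta,T)$ is defined for a head $h$. We say that $(\eta,T)$ *fits* $(h,S)$ if $[\hat o](h,\eta,T)=1$ for all $o\in S$, and if $T\subseteq O^g$ in case $\eta=1$. Let $\overline T$ be the set of until operators outside $T$.

We derive facts $\mathrm{Ex}(h,S;q,t,S',Z)$ and $\mathrm I(h,S,\rho,j;q,t,S',Z)$. Here $q$ is a location, $t\in\{ret,int\}$, $S\subseteq O^+$, and $S',Z\subseteq O$. Let $h=(p,\gamma,\sigma(w))$, and let $\rho$ be a rule $\langle p,\gamma\rangle\to\langle p',\gamma_1\cdots\gamma_n\rangle$. For $0\le j<n$, let $h_j(q)$ be the head of $\langle q,\gamma_{j+1}\cdots\gamma_nw\rangle$. It can be computed from $h$, $\rho$ and $q$. The facts form the least set closed under the following clauses.

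- **(α1)** If $\rho$ has tag $t=int$ and $(0,T)$ fits $(h,S)$, or $\rho$ has tag $t=ret$ and $(1,T)$ fits $(h,S)$, then $\mathrm I(h,S,\rho,0;p',t,T,\overline T)$.
- **(α2)** If $\rho$ is a call, $(0,T)$ fits $(h,S)$, and $\mathrm{Ex}(h_0(p'),T\cap O^g;q,ret,S',Z)$, then $\mathrm I\big(h,S,\rho,1;q,ret,S'\cup(T\cap O^a),\overline T\cup(Z\cap O^g)\big)$.
- **(α3)** If $\rho$ is a call, $(1,T)$ fits $(h,S)$, and $\mathrm{Ex}(h_0(p'),T;q,int,S',Z)$, then $\mathrm I(h,S,\rho,1;q,int,S',\overline T\cup Z)$.
- **(α4)** If $j<n$, $\mathrm I(h,S,\rho,j;q,t,S',Z)$ and $\mathrm{Ex}(h_j(q),S';q',t',S'',Z')$, then $\mathrm I(h,S,\rho,j+1;q',t',S'',Z\cup Z')$.
- **(α5)** If $\mathrm I(h,S,\rho,n;q,t,S',Z)$, then $\mathrm{Ex}(h,S;q,t,S',Z)$.

We also build a graph on the pairs $(h,S)$, with the following labelled edges.

- **(α6)** If $j<n$ and $\mathrm I(h,S,\rho,j;q,t,S',Z)$, there is an edge $(h,S)\xrightarrow{Z}(h_j(q),S')$.
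- **(α7)** If $\rho$ is a call and $(1,T)$ fits $(h,S)$, there is an edge $(h,S)\xrightarrow{\overline T}(h_0(p'),T)$.

Write $\mathrm{Stay}(h,S)$ if some infinite path from $(h,S)$ has every until operator in infinitely many edge labels.

Intuitively, $\mathrm{Ex}$ describes a way to remove the top symbol, and $\mathrm I$ describes the removal of the first $j$ symbols written by $\rho$. The set $S'$ holds the obligations that remain afterwards, and $Z$ holds the marks collected on the way. A call can be matched (α2), have its return address exposed by an explicit pop (α3), or never have it exposed (α7).

Put $O_q=O$ if $q$ is an internal exit, and $O_q=O^g$ for every other exit.

**Lemma 3.** Let $c=\langle p,\gamma w\rangle$ have head $h$. Then $S\in\mathcal F(c)$ iff

- $\mathrm{Stay}(h,S)$ holds, or
- some fact $\mathrm{Ex}(h,S;q,t,S',Z)$ has $S'\in\mathcal F(\langle q,w\rangle)$.

In every such fact, $q$ is an exit and $S'\subseteq O_q$.

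*Proof.* A *piece* is a run prefix $c_0\cdots c_N$, with $N\ge1$, in which the return address of every call has reached the top by position $N$. In a piece, the successors of each position $i<N$ are determined, and they are at most $N$.

A *labelled piece* has labels $T_0,\dots,T_{N-1}$ that satisfy the consistency condition, except that the requirements $[\hat o]_N=1$ are not imposed. The operators $o$ of these omitted requirements form its *output*. Its *marks* are the until operators marked before $N$, where freeness refers to the piece.

No matched pair extends beyond the end of a piece. Hence a labelled piece followed by a labelled piece, or by a consistently labelled run, is consistent exactly when the second part accepts the output of the first. Freeness in each part is unchanged by this concatenation.

*Step 1: meaning of the facts.* An *exit piece* from $c$ is a run prefix that ends when the stack first becomes $w$. It is a piece, since all its calls are made from stacks longer than $w$. We claim the following for every $c$ with head $h$.

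- $\mathrm{Ex}(h,S;q,t,S',Z)$ holds iff some labelled exit piece from $c$ accepts $S$, ends in location $q$ by a rule with tag $t$, and has output $S'$ and marks $Z$.
- $\mathrm I(h,S,\rho,j;q,t,S',Z)$ has the same meaning for pieces that start with $\rho$ and end at the first later position with stack $\gamma_{j+1}\cdots\gamma_nw$. For a call we require $j\ge1$.

A piece of the second kind has exactly one of three forms.

(a) It is a single $int$ or $ret$ step. This is (α1).

(b) It is a call followed by an exit piece. If the exit piece ends with $ret$, the call is matched. Its abstract obligations go to the last position, and no inner position is free. This is (α2). If the exit piece ends with $int$, the call has no abstract successor and does not affect freeness. This is (α3).

(c) It is a piece for $j-1$ followed by an exit piece. This is (α4).

The exit pieces are the pieces with $j=n$, which is (α5). The claim follows by induction on derivations in one direction, and on the length of the piece in the other.

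The last position of an exit piece is not the return point of any of its calls. So it can be an abstract successor only if the last rule has tag $int$. This gives $S'\subseteq O_q$.

*Step 2: runs that reach the stack $w$.* Such a run is an exit piece followed by a run from some $\langle q,w\rangle$. Fairness depends only on the second part. By Lemma 2 and Step 1, one of these runs meets $S$ iff the second alternative of the lemma holds.

*Step 3: runs that never reach the stack $w$.* Take such a run with a consistent and fair labelling that accepts $S$. Position $0$ is low. Cut the run at all its low positions.

At a low position with stack $\gamma'v$, the rule applied writes a nonempty word $\gamma_1\cdots\gamma_n$. The next low position is the first later one whose height is least among all later positions. Its stack is $\gamma_{j+1}\cdots\gamma_nv$ for some $j<n$. If the rule is a call and $j=0$, the return address never reaches the top, and this part of the run gives an edge (α7). Otherwise it gives an edge (α6). Low positions are free, so every matched pair lies within one part, and the edge labels are exactly the marks of the run. Hence $\mathrm{Stay}(h,S)$.

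Conversely, take a path that witnesses $\mathrm{Stay}(h,S)$. Starting from $c$, realize its edges in order, by labelled pieces for (α6) and by single calls for (α7). No part goes below its initial height, so every boundary position is low. In particular, the calls of type (α7) are unmatched, as their labels assume. The resulting labelling is consistent and fair, and it accepts $S$. By Lemma 2, $S\in\mathcal F(c)$. ∎

### 5.3 The algorithm

Refine the signature $\sigma$ to

$$\sigma'(w)=\Big(\sigma(w),\ \big(\mathcal F(\langle q,w\rangle)\cap2^{O_q}\big)_{q\text{ an exit}}\Big).$$

By Lemma 3, the family $\mathcal F(\langle p,\gamma w\rangle)$ depends only on $p$, $\gamma$ and $\sigma'(w)$. So $\sigma'$ is a signature. It determines $E\psi$ and everything that $\sigma$ determines. Each new component is a nonempty downward closed family of subsets of $O_q$. Therefore the image $D'$ of $\sigma'$ satisfies

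$$|D'|\le|D|\cdot\mu(|O|)^s\,\mu(|O^g|)^{r-s}.\tag{3}$$

There are $2^{O(\ell)}|P|^2\|\mathcal P\||D|$ instances of (α1)–(α7), and each can be generated in time $O(|\varphi|)$. The least model of propositional Horn clauses can be computed in linear time [8]. Moreover, $\mathrm{Stay}(h,S)$ holds iff $(h,S)$ reaches a strongly connected component that has an edge and whose edge labels cover all until operators. This too can be computed in linear time.

Given these tables, one transition of $\sigma'$ costs $2^{O(\ell)}|P|^2$. We enumerate $D'$ by a search from $\sigma'(\sharp)$, keeping the new components in one trie for each element of $D$. We then copy the earlier truth tables to the refined heads. The whole refinement takes time $2^{O(\ell)}|\varphi||P|^2\|\mathcal P\||D'|$.

**Theorem 1.** For a labelled PDS $\mathcal P$, a standard valuation and a BCARET\* formula $\varphi$, whether $\langle p,\omega\rangle\models\varphi$ can be decided on a word RAM in time

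$$2^{O(\ell)}\,|\varphi|^2|P|^2\,\big(K\|\mathcal P\|+|\omega|\big),$$

where $K$ is given by (2) with $k=0$.

*Proof.* Start with the constant signature, which determines all propositions. Boolean combinations of determined formulas are determined. Refine the signature once for each nested $E\psi_i$, from the inside out. By (3), every signature obtained has at most $K$ values.

For each remaining subformula $E\psi$, compute $\mathrm{Ex}$ and $\mathrm{Stay}$ for the last signature. Do not enumerate its refinement $\sigma'$. Instead, compute $\sigma'$ only on the suffixes of $\omega$, from the bottom up, in time $2^{O(\ell)}|P|^2|\omega|$. Lemma 3 then gives the truth value of $E\psi$ at $\langle p,\omega\rangle$. There are at most $|\varphi|$ quantified subformulas, which gives the bound. ∎

## 6 BCARET\* Model Checking with Regular Valuations

Only the initial signature changes. Make the state sets of the multi-automata disjoint, and let $Q$ be the set of the $k$ states that have an incoming transition. Put

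$$\sigma_0(u\sharp)=\{q\in Q: u\text{ is accepted from }q\}.$$

A state accepts $\gamma u$ iff it has a $\gamma$-transition into $\sigma_0(u\sharp)$. Applied to the states of $Q$, this shows that $\sigma_0$ is a signature. Applied to the initial states, it shows that $\sigma_0$ determines every proposition, and hence its negation.

The signature has at most $2^k$ values, and its tables can be built in time $O(2^k(k|\Gamma|+d+|\varphi|\|\mathcal P\|))$. Starting the proof of Theorem 1 from $\sigma_0$ gives the following.

**Theorem 2.** For a labelled PDS $\mathcal P$, a regular valuation and a BCARET\* formula $\varphi$, whether $\langle p,\omega\rangle\models\varphi$ can be decided on a word RAM in time

$$2^{O(\ell)}\,|\varphi|^2|P|^2\,\Big(K\,\big(\|\mathcal P\|+k|\Gamma|+d\big)+|\omega|\Big).$$

For BCARET we have $\ell=1$ by Remark 1. Since $\mu(0)=1$ and $\mu(1)=2$, we obtain the improvement of (1).

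**Corollary 1.** Let $\varphi$ be a BCARET formula in which $n_g$ global and $n_a$ abstract temporal subformulas occur under another temporal operator. With regular valuations, it can be checked in time

$$O\Big(|\varphi|^2|P|^2\big(2^{\,rn_g+sn_a+k}(\|\mathcal P\|+k|\Gamma|+d)+|\omega|\big)\Big).$$

In particular, the time is polynomial if the valuation is standard, only returns pop the stack, and no global operator is nested.

## 7 A Matching Lower Bound

A *word RAM* has a fixed number of registers and $2^W$ memory words of $W$ bits, initially zero outside the input. Each instruction accesses at most one memory word, and its effect is computed by a circuit constructible in time polynomial in $W$. This covers the usual instructions, including multiplication and division. As usual, an algorithm must meet its time bound for every $W$ above a constant multiple of the logarithm of its time bound plus its input size. All machines in this section are deterministic.

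We show that the $K$ possible signatures are enough to simulate $K$ steps of such a machine, and then we diagonalize.

### 7.1 From RAMs to Horn programs

A *Horn program* over a product $\prod_cV_c$ of finite sets has finitely many predicates, each denoting a set of tuples $x$. The indices $c$ are called *cells*. The clauses have the forms

$$X\leftarrow true,\qquad X\leftarrow Y\wedge Y',\qquad X\leftarrow Y[c:=v],\qquad X\leftarrow(x_c=v).$$

The third form says that $X$ holds at $x$ if $Y$ holds at the tuple $x[c:=v]$, obtained by setting cell $c$ to $v$. The predicates denote the least sets that satisfy all clauses. Using auxiliary predicates, we may nest conjunctions, disjunctions and assignments on the right.

The next proof uses the read-once tree and the online routing of [12], arranged so that an address is changed one digit at a time.

**Lemma 4.** Let $\mathcal B$ be a RAM program with word length $W$, let $y$ be an input, and let $\kappa_1,\dots,\kappa_n\ge1$ have even product $L$. In time polynomial in $|\mathcal B|+|y|+W+\sum_i\kappa_i$, one can build a Horn program over $\prod_i\{0,\dots,\kappa_i-1\}$ with a predicate $Goal$ that has the following property. If $\mathcal B$ halts on $y$ in $\tau$ steps and $(W+1)(\tau+|y|)<L/2$, then $Goal$ holds at the zero tuple iff $\mathcal B$ accepts $y$.

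*Proof.* Put $H=L/2$ and $L_i=\kappa_1\cdots\kappa_i$, with $L_0=1$. Identify a tuple $x$ with the number $\sum_ix_iL_{i-1}$, and call $x_i$ its $i$-th digit.

*Step 1: every record is read at most once.* We describe the computation by records $z_0,\dots,z_{L-1}$ of polynomial length, with $z_x=0$ for $x=0$ and for $x\ge H$. They obey

$$f_t=\mathrm{fetch}(t,z_t)\quad(t<H),\qquad z_{t+1}=\mathrm{next}(t,z_t,z_{f_t})\quad(t+1<H),$$

for circuits $\mathrm{fetch}$ and $\mathrm{next}$ of polynomial size. The addresses $f_t$ will be pairwise distinct, and each will satisfy $f_t\le t$ or $H\le f_t<L$.

Represent the memory as a binary tree of depth $W$. A leaf holds a word. An inner node holds the indices of the records that contain its children, where index $0$ stands for an all-zero subtree. A record holds one node, the registers, the index of the root, and the state of the current memory access.

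An access walks from the root to a leaf in $W+1$ steps. At step $t$ it fetches the next node of the walk by taking $f_t$ to be its index, or $f_t=H+t$ if that index is $0$. It stores a copy of the node in $z_{t+1}$. In the copy of an inner node, the index of the child on the walk becomes $t+2$, and the old index is kept for the next step. The copy of the leaf holds the new memory word. The first copy becomes the new root.

Between accesses, the nonzero indices reachable from the root are distinct and have never been fetched. An access preserves this, since it replaces each fetched node by a fresh copy. So the $f_t$ are pairwise distinct.

The first $|y|$ accesses write the input. After that, each instruction uses one access, possibly a dummy one. After halting, the records keep the answer and use $f_t=H+t$. Under the hypothesis of the lemma, a fixed bit of $z_{H-1}$ is the answer.

*Step 2: routes without collisions.* For a number $f$, let $f^{(i)}$ be $f$ with its digits $1,\dots,i$ set to zero. For $t<H$ and $0\le i\le n$, put

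$$\mathrm{pos}_i(t)=f_t^{(i)}+\#\{t'<t:f_{t'}^{(i)}=f_t^{(i)}\}.$$

The count is less than $L_i$, because the addresses are distinct. Hence $\mathrm{pos}_i$ is injective, and the digits of $\mathrm{pos}_i(t)$ above $i$ are those of $f_t$. Also $\mathrm{pos}_n(t)=t$ and $\mathrm{pos}_0(t)=f_t$.

For $i\ge1$ and $0\le j\le i$, let $\mathrm{pos}_{i,j}(t)$ take its digits $1,\dots,j$ from $\mathrm{pos}_{i-1}(t)$ and its other digits from $\mathrm{pos}_i(t)$. Then $\mathrm{pos}_{i,0}=\mathrm{pos}_i$ and $\mathrm{pos}_{i,i}=\mathrm{pos}_{i-1}$.

We claim that $\mathrm{pos}_{i,j}$ is injective on the set of those $t$ for which $f_t$ has a given $i$-th digit. Suppose that $t<t'$ in this set collide. Then $f_t^{(i-1)}=f_{t'}^{(i-1)}$. Comparing the counts in the definition of $\mathrm{pos}$ gives

$$0<\mathrm{pos}_{i-1}(t')-\mathrm{pos}_{i-1}(t)\le\mathrm{pos}_i(t')-\mathrm{pos}_i(t).$$

The collision makes the first difference a multiple of $L_j$ and the second smaller than $L_j$. This is a contradiction.

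The following partial tables are therefore well defined. In the last line, $b$ is the $i$-th digit of $f_t$.

- $\mathsf{Rec}(x)=z_x$.
- $\mathsf{Req}_i(\mathrm{pos}_i(t))=f_t$ and $\mathsf{Ans}_i(\mathrm{pos}_i(t))=z_{f_t}$.
- For $i\ge1$, $\mathsf{Cnt}_i(\mathrm{pos}_i(t))$ is the vector whose entry $v$ counts the $t'\le t$ such that $f_{t'}^{(i)}=f_t^{(i)}$ and $f_{t'}$ has $i$-th digit $v$.
- $\mathsf{Req}_{i,b,j}(\mathrm{pos}_{i,j}(t))=(f_t,\mathrm{pos}_{i-1}(t))$ and $\mathsf{Ans}_{i,b,j}(\mathrm{pos}_{i,j}(t))=z_{f_t}$.

Consider the following rules, for $1\le j\le i\le n$ and all digit values $b,v$. A rule applies only if all the entries it reads are defined.

- **(β1)** $\mathsf{Rec}(x)=0$ if $x=0$ or $x\ge H$. Otherwise $\mathsf{Rec}(x)=\mathrm{next}(x-1,\mathsf{Rec}(x-1),\mathsf{Ans}_n(x-1))$.
- **(β2)** $\mathsf{Req}_n(x)=\mathrm{fetch}(x,\mathsf{Rec}(x))$ if $x<H$.
- **(β3)** Let $\mathsf{Req}_i(x)$ have $i$-th digit $b$, and let $\mathbf 1_b$ be the $b$-th unit vector. If $L_i$ divides $x$, then $\mathsf{Cnt}_i(x)=\mathbf 1_b$. Otherwise $\mathsf{Cnt}_i(x)=\mathsf{Cnt}_i(x-1)+\mathbf 1_b$.
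- **(β4)** If $\mathsf{Req}_i(x)=f$ has $i$-th digit $b$, then $\mathsf{Req}_{i,b,0}(x)=(f,\ f^{(i-1)}+\mathsf{Cnt}_i(x)_b-1)$.
- **(β5)** If $\mathsf{Req}_{i,b,j-1}(x[j:=v])=(f,x')$ and $x_j=x'_j$, then $\mathsf{Req}_{i,b,j}(x)=(f,x')$. If $\mathsf{Req}_{i,b,i}(x)=(f,x')$, then $\mathsf{Req}_{i-1}(x)=f$.
- **(β6)** If $\mathsf{Req}_0(x)$ is defined, then $\mathsf{Ans}_0(x)=\mathsf{Rec}(x)$. If $\mathsf{Req}_{i,b,i}(x)$ is defined, then $\mathsf{Ans}_{i,b,i}(x)=\mathsf{Ans}_{i-1}(x)$.
- **(β7)** If $\mathsf{Req}_{i,b,j-1}(x)=(f,x')$ and $x'_j=v$, then $\mathsf{Ans}_{i,b,j-1}(x)=\mathsf{Ans}_{i,b,j}(x[j:=v])$. Finally, $\mathsf{Ans}_i(x)=\mathsf{Ans}_{i,b,0}(x)$.

By the definitions, a rule applied to entries of the tables yields an entry of the tables. Conversely, all entries are derivable, by induction on $t$. Suppose that $\mathsf{Rec}(0),\dots,\mathsf{Rec}(t)$ and the entries that belong to earlier times have been derived. Rules (β2)–(β5) carry the request of time $t$ from $t$ to $f_t$. The counter that (β3) reads at $x-1$ belongs to an earlier time. The entry $\mathsf{Rec}(f_t)$ is available, since $f_t\le t$ or $f_t\ge H$. Rules (β6) and (β7) carry it back to $t$, and (β1) gives $\mathsf{Rec}(t+1)$.

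*Step 3: clauses.* There are polynomially many rules. Each reads at most two entries, at $x$, $x[j:=v]$ or $x-1$. Its side condition and its result are computed from $x$ and these entries by a circuit of polynomial size.

For each table and each bit of its entries, introduce two predicates, meaning "the entry at $x$ is defined and this bit is $0$", and likewise for $1$. The bits of $x$ and their negations are given by tests. A predicate $Y$ is read at $x[j:=v]$ by an assignment. It is read at $x-1$ modulo $L$ through the predicate $Y^1$, where $Y^{n+1}=Y$ and

$$Y^j\leftarrow(x_j=v)\wedge Y[j:=v-1]\quad(v>0),\qquad Y^j\leftarrow(x_j=0)\wedge Y^{j+1}[j:=\kappa_j-1].$$

Give each gate two predicates, one for each value, and use its truth table as clauses. Derive a bit of the result from the conjunction of three conditions: the output gate has that value, the side condition has value $1$, and the first bit of each entry read has value $0$ or $1$.

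By induction on derivations, only correct bits of defined entries are derived. Indeed, the third condition ensures that the entries read are defined, so all gate values used are correct. By Step 2, all correct bits are derived. Finally, $Goal$ assigns the digits of $H-1$ and reads the answer bit of $\mathsf{Rec}$. ∎

An existential formula can test that a set belongs to $\mathcal F(c)$, but not that it is absent. We therefore remove equality tests, using the device of Berkowitz for slice functions [5]. Suppose that each $V_c$ is a family of subsets of a set $G_c$. A program is *positive* if its tests have the form $u\in x_c$, with $u\in G_c$, instead of $x_c=v$.

**Lemma 5.** Take a Horn program over $\{0,\dots,\kappa-1\}\times\prod_cV_c$, a predicate $X$ and a tuple $(z,x)$. In time polynomial in the size of the program, $\kappa$ and $\sum_c(|V_c|+|G_c|)$, one can build a positive program over $\prod_cV_c$ with a predicate that holds at $x$ iff $X$ holds at $(z,x)$.

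*Proof.* The *weight* of $x$ is $\sum_c|x_c|$. Replace each predicate $X$ by predicates $X_{z,h}$, where $z<\kappa$ and $h\le\sum_c|G_c|$. Tests and assignments of the first coordinate act on the index $z$, and conjunctions keep both indices.

Let $Eq_{c,v,h}$ say that $v\subseteq x_c$, and that at least $h-|v|$ pairs $(c',u)$ with $c'\ne c$ satisfy $u\in x_{c'}$. Threshold functions have monotone circuits of polynomial size, so a positive program can define this predicate. On tuples of weight $h$, it is equivalent to $x_c=v$. Use it in place of that test.

Replace each clause $X\leftarrow Y[c:=v]$ by the clauses

$$X_{z,h}\leftarrow Eq_{c,v',h}\wedge Y_{z,\,h-|v'|+|v|}[c:=v]\qquad(v'\in V_c),$$

omitting those whose index is out of range. At a tuple of weight $h$, only the clause with $v'=x_c$ can apply, and its new index is the new weight. By induction on derivations in each direction, $X_{z,h}$ holds at a tuple $x$ of weight $h$ iff $X$ holds at $(z,x)$. ∎

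### 7.2 From Horn programs to model checking

Fix a shape $\theta=((g_1,a_1),\dots,(g_m,a_m))$ with $1\le g_i+a_i\le\ell$, and numbers $r\ge1$, $0\le s\le r$ and $k\ge0$. Let $J_i$ be the disjoint union of a set $J_i^g$ of size $g_i$ and a set $J_i^a$ of size $a_i$. Define

$$\psi_i=\bigwedge_{b\in\{g,a\}}\ \bigwedge_{j\in J_i^b}\big(\neg ask_{i,j}\vee (pass_i\,U^b\,hit_{i,j})\big),\qquad \Phi_\theta=E\Big(\big(main\wedge e\wedge\bigwedge_iE\psi_i\big)\,U^g\,done\Big).$$

The formula $\Phi_\theta$ has shape $\theta$. If $|J_i|=1$, then $E\psi_i$ is equivalent to $\neg ask_{i,j}\vee E[pass_i\,U^b\,hit_{i,j}]$. So for $\ell=1$ we may take $\Phi_\theta$ to be a BCARET formula.

**Cells.** The exits will be $q_1,\dots,q_r$, and the first $s$ will be internal. For each $i$ and each exit $q$ there is a cell $(i,q)$. Its values are the nonempty downward closed families of subsets of $J_i$ if $q$ is internal, and of $J_i^g$ otherwise. There are also $\max(k-1,0)$ *binary cells*, with values $\emptyset$ and $\{1\}$. The number of tuples is $K$ or $K/2$.

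Take a positive program over these cells, a predicate $X_0$ and a tuple $x^0$. Add a predicate $\top$ with the clause $\top\leftarrow true$.

**The PDS.** The control locations are:

- the exits, and two locations $p$ and $p_{done}$;
- locations $u_0,\dots,u_m$ and $t_0$;
- locations $t_{i,S}$ and $z_{i,S}$ for each $i$ and each $S\subseteq J_i$.

The stack symbols are the predicates, the *writes* $[c:=v]$, a symbol $\bar q$ for each exit, a symbol $\bar c$ for each binary cell, and a marker $\$$.

A rule that lengthens the stack is a call. A pop into one of $q_{s+1},\dots,q_r$ is a return. All other rules have tag $int$. The rules are as follows.

- **(γ1)** A clause $X\leftarrow true$ gives $\langle p,X\rangle\to\langle q_1,\epsilon\rangle$. A clause $X\leftarrow Y\wedge Y'$ gives $\langle p,X\rangle\to\langle p,YY'\rangle$. A clause $X\leftarrow Y[c:=v]$ gives $\langle p,X\rangle\to\langle p,Y\,[c:=v]\rangle$.
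- **(γ2)** $\langle p,[c:=v]\rangle\to\langle q_1,\epsilon\rangle$, $\ \langle p,\$\rangle\to\langle p_{done},\$\rangle$, and $\langle q_1,\gamma\rangle\to\langle p,\gamma\rangle$ for all $\gamma\in\Gamma$.
- **(γ3)** A clause $X\leftarrow(S\in x_{(i,q)})$ gives $\langle p,X\rangle\to\langle t_{i,S},\bar q\rangle$, $\ \langle t_{i,S},\bar q\rangle\to\langle p,\top\rangle$ and $\langle t_{i,S},\bar q\rangle\to\langle u_0,\bar q\rangle$.
- **(γ4)** A clause $X\leftarrow(1\in x_c)$ for a binary cell gives $\langle p,X\rangle\to\langle t_0,\bar c\rangle$ and $\langle t_0,\bar c\rangle\to\langle p,\top\rangle$.
- **(γ5)** $\langle u_i,\bar q\rangle\to\langle q,\epsilon\rangle$ for $0\le i\le m$ and every exit $q$.
- **(γ6)** Let $q$ be an exit and $\gamma\in\Gamma$. If $\gamma=[(i,q):=v]$, add $\langle q,\gamma\rangle\to\langle u_i,\bar q\rangle$, and add $\langle q,\gamma\rangle\to\langle z_{i,S},\gamma\rangle$ for every $S\in v$. Otherwise add $\langle q,\gamma\rangle\to\langle u_0,\bar q\rangle$.

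**The valuation.**

- $main$ holds at $p$, $q_1$, $t_0$ and all $t_{i,S}$, and $done$ holds at $p_{done}$.
- $ask_{i,j}$ holds at the locations $t_{i,S}$ with $j\in S$, and $hit_{i,j}$ at the locations $z_{i,S}$ with $j\in S$.
- $pass_i$ holds everywhere except at $p$ and $u_i$.

If $k=0$, then $e$ holds everywhere. Otherwise $e$ is given by a multi-automaton with one new state $c$ for each binary cell and a final state $acc$. The state $acc$ and every location other than $t_0$ go to $acc$ on every symbol. The location $t_0$ goes to $c$ on $\bar c$. The state $c$ loops on every symbol that is not a write to $c$, and goes to $acc$ on $[c:=\{1\}]$. Exactly $k$ states have incoming transitions.

Intuitively, the outer until traverses a derivation, and the stack keeps a log of the current assignments. The nested formulas read this log by popping it on a side branch. Let $w_0$ be a stack that consists of one write $[c:=x^0_c]$ for each cell, followed by $\sharp$.

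**Lemma 6.** $\langle p,X_0\$w_0\rangle\models\Phi_\theta$ iff $X_0$ holds at $x^0$.

*Proof.* For a stack $w$ that ends in $w_0$, let $x(w)$ give each cell the value of its topmost write. We first show that, for a test as in (γ3),

$$\langle t_{i,S},\bar qw\rangle\models E\psi_i\iff S\in x(w)_{(i,q)}.\tag{4}$$

Both sides hold if $S=\emptyset$, so assume $S\ne\emptyset$. Calls are made only from $p$. Thus, until $p$ is visited, the abstract path is a prefix of the global path. A run that satisfies $\psi_i$ must therefore reach some $z_{i,S'}$ without visiting $p$ or $u_i$.

All locations $z_{i',S'}$ are idle. So such a run goes to $u_0$ and then pops one symbol after another into $q$, until the topmost write $[(i,q):=v]$ is on top. There it must enter $z_{i,S'}$ for some $S'\in v$, and every such $S'$ can be chosen.

If $q$ is internal, all these steps have tag $int$, so the abstract and global paths agree. Otherwise $S\subseteq J_i^g$. In both cases the run satisfies $\psi_i$ iff $S\subseteq S'$. Since $v$ is downward closed, (4) follows.

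At locations other than the $t_{i,S}$, no $ask_{i,j}$ holds, so $E\psi_i$ is true. Similarly, $e$ holds at $\langle t_0,\bar cw\rangle$ iff $1\in x(w)_c$, and it holds at every other location whenever the stack is not $\sharp$.

Call a path *good* if it stays in locations that satisfy $main$ and every test it visits is true of the current tuple. We have shown that $\Phi_\theta$ holds iff some good path reaches $\langle p,\$w_0\rangle$. On a good path, $q_1$ and the test locations can only be followed by $p$.

A good path from $\langle p,Xw\rangle$ that ends when the stack first becomes $w$ ends in $q_1$. Such a path exists iff $X$ holds at $x(w)$. This follows by induction on the path in one direction and on the derivation in the other, by cases on the first clause used:

- for $true$, the symbol is popped at once;
- for a conjunction, $Y$ and then $Y'$ are removed, both at the tuple $x(w)$;
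- for an assignment, $Y$ is removed at $x(w)[c:=v]$, and then the write is popped;
- for a test, the path visits the test location and then pops $\top$.

Taking $X=X_0$ and $w=\$w_0$ proves the lemma. ∎

### 7.3 The lower bound

For a shape of length $m$ and numbers $r,s,k$, put $\nu=m+r+k+1$.

**Theorem 3.** For all constants $\ell$ and $C_0$ and every deterministic word-RAM program $\mathcal A$, there is a constant $C$ with the following property. Take any shape $\theta$ with $1\le g_i+a_i\le\ell$, any $r\ge1$, $0\le s\le r$ and $k\ge0$ such that $K\ge\nu^C$, and any word length with $\log_2K\le W\le\nu^{C_0}$. Then there is a model-checking instance of size at most $\nu^C$, with formula $\Phi_\theta$ and parameters $r,s,k$, on which $\mathcal A$ does not give the correct answer within $K$ steps.

*Proof.* Write $\xi=(\theta,r,s,k,W)$. For a program $\mathcal B$, apply Lemma 4 to $\mathcal B$ and the input $(\mathcal B,\xi)$. As radices, use the numbers $|V_c|$ for the cells of Section 7.2, and one further radix $16(W+1)$. Then $L/2\ge4(W+1)K$. Identify the digits of each cell with its values in any order. Remove the further digit by Lemma 5, and apply the construction of Section 7.2. Call the resulting instance $I(\mathcal B,\xi)$.

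Suppose that the input $(\mathcal B,\xi)$ has length at most $K$, and that $\mathcal B$ halts on it within $2K$ steps. By Lemmas 4, 5 and 6, the instance $I(\mathcal B,\xi)$ is then positive iff $\mathcal B$ accepts $(\mathcal B,\xi)$.

Let $\mathcal B_0$ be the following program. On input $(\mathcal B,\xi)$, it builds $I(\mathcal B,\xi)$, puts it in the input area, and clears the other words and registers it has used. It then runs $\mathcal A$ and gives the opposite answer.

Consider the input $(\mathcal B_0,\xi)$. There are at most $\nu^2$ cells, each with at most $\mu(\ell)$ values. So there is a constant $C$, depending only on $\ell$, $C_0$ and $\mathcal A$, such that the following are all less than $\nu^C$: the input length, the size of the instance, the number of steps outside $\mathcal A$, and the addresses and word values used in those steps. Large constants such as $L$ are handled as bit strings. Since $\nu^C\le K\le2^W$, these steps can be carried out with word length $W$.

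If $\mathcal A$ answered $I(\mathcal B_0,\xi)$ correctly within $K$ steps, then $\mathcal B_0$ would halt on $(\mathcal B_0,\xi)$ within $2K$ steps. It would accept iff the instance is negative, that is, iff it does not accept. This is a contradiction. ∎

For $\ell=1$, Theorem 3 shows that the factor $2^{rn_g+sn_a+k}$ of Corollary 1 is necessary for BCARET itself. For a fixed shape, it gives the exact base of the exponential.

**Corollary 2.** Fix a nonempty shape $\theta$ with all $g_i+a_i\ge1$, and let $\beta=\prod_i\mu(g_i+a_i)$. With standard valuations, every fixed formula of shape $\theta$ can be checked in time $\beta^{|P|}\mathrm{poly}$. For no $0<\varepsilon<1$ can a deterministic word RAM check the fixed formula $\Phi_\theta$ in time $(\beta-\varepsilon)^{|P|}\mathrm{poly}$. For PDSs in which only returns pop the stack, the same holds with $\beta=\prod_i\mu(g_i)$, provided that some $g_i\ge1$.

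*Proof.* The upper bounds follow from Theorem 1. For the lower bounds, take $k=0$, with $s=r$ in the first case and $s=0$ in the second. Then $K=\beta^r$, and both $\nu$ and $|P|$ are $r+O(1)$. Theorem 3 applies with $W=\nu^2$ for all large $r$. On its instances, $(\beta-\varepsilon)^{|P|}\mathrm{poly}$ is eventually smaller than $K$. ∎

The shapes $((2,0))$, $((3,0))$ and $((4,0))$ give fixed CTL\* formulas whose optimal bases are $5$, $19$ and $167$.

## 8 Conclusion

We extended BCARET model checking of pushdown systems with regular valuations to the full branching logic BCARET\*. For each nested quantifier and each exit, it is enough to remember one downward closed family of obligations. The number $K$ of resulting signatures governs the running time. When the number of operators per quantifier is bounded, this is optimal up to polynomial factors for deterministic word RAMs, in the worst case over the formulas of each shape. For BCARET, the optimal exponent is $rn_g+sn_a+k$.

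The lower bound does not cover randomized algorithms or determine the degree of the polynomial factor, and we have not treated caller modalities.
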